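\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref,titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bf\large A first order localization transition for tilted directed polymers\\
with columnar and point disorder in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nearest neighbour directed polymer in dimension $d+1$ with bounded i.i.d.\
columnar disorder and i.i.d.\ point disorder. Its solvable counterpart, which has $d=1$ and no
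backward jumps, is described by the deformed GUE. It has a localized phase only if the density of
column strengths vanishes fast enough at its upper edge. We prove that the nearest neighbour model
needs no such condition. We assume that the columnar disorder is not constant, with no atom at its
upper edge if $d=1$, and that the point disorder has all exponential moments. At zero temperature
the point disorder must also be unbounded above and satisfy a Poincar\'e inequality, as the Gaussian
law does. Then, for every $d\ge1$ and every temperature, the free energy is exactly a cone near zero
tilt. The tilt vanishes below a positive critical transverse field and jumps at that field. At small
imposed tilt, a positive fraction of the polymer condenses on a vanishing fraction of the columns, and
the occupation measure has an atom at the upper edge. At large tilt there is no condensate.
The cone and the condensation at small tilt persist in the upper large deviations with respect to
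the point disorder.
\end{abstract}

\section{Introduction}

\subsection{Tilted polymers with competing disorder: overview}
A directed polymer of length $L$ in dimension $d+1$ is a nearest neighbour path
$\gamma=(\gamma_0,\dots,\gamma_L)$ in $\Z^d$. We give it the energy
\begin{equation}\label{H}
H(\gamma)=\sum_{t=1}^L\big(v(\gamma_t)+\omega(t,\gamma_t)\big),
\end{equation}
with the convention that high energies are favoured. The $v(x)$ are i.i.d.\ with a law $\rho$ whose
support has upper edge $v_e$. They do not depend on $t$ and represent columnar defects. The
$\omega(t,x)$ are i.i.d.\ and represent point impurities. For $d=2$ this is a lattice model of a
vortex line in an irradiated superconductor \cite{NV,HNV}. The columns favour a straight line, whereas
the point disorder makes it wander. One probes the competition by imposing a tilt $u=\gamma_L/L$, or by
applying a transverse field $h$, which adds $h\cdot\gamma_L$ to the energy. The first question is
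whether a threshold field is needed to tilt the line (the transverse Meissner effect). The second is
what happens at the threshold.

There is a solvable version of the problem, the O'Connell--Yor polymer, in which $d=1$, the point
disorder is white noise, and all jumps go to the right. Its maximal energy $E$ has the law of the largest
eigenvalue of a deformed GUE matrix. Krajenbrink, Le Doussal and O'Connell \cite{KLO} used this to
show that there is a localized phase when $\int\rho(dv)(v_e-v)^{-2}=1/a_c$ is finite. For tilts
$a<a_c$ the energy is affine in $a$, and a fraction $1-a/a_c$ of the polymer lies on the best columns.
Le Doussal \cite{LD} extended this picture to the upper large deviations by the replica method (see
\cite{McK} for the rigorous rate function). In polymer units his result for the localized regime reads
\begin{equation}\label{solv}
\lim_{L\to\infty}\frac1{sL}\log\E e^{sE}
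=v_e+\frac s2+\frac as\int\rho(dv)\log\Big(1+\frac s{v_e-v}\Big)
\quad\text{if}\quad a\int\frac{\rho(dv)}{(v_e-v)(v_e-v+s)}\le1 .
\end{equation}
This is again affine in the tilt, and he predicts that the occupation measure has an atom at $v_e$.
Similar formulas are known for exponential corner growth models with random parameters
\cite{SK,EJ}, which also have no backward jumps.

\subsection{Beyond the solvable case and aim of the paper}
In \cite{KLO} backward jumps were dropped because the full model is hard to analyse. The authors argued
that the localized phase is a coexistence region, associated with a first order jump of the tilt at the
critical field. They left open which features of their model survive when backward jumps are allowed.

We answer this for the model \eqref{H}, under assumptions (A) and (B) below. The affine free energy, the
jump and the atom at $v_e$ are all present, in every dimension and at every temperature, both for
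typical point disorder and for $s>0$. The integrability condition on $\rho$ does not survive. For example,
a uniform $\rho$ gives no localized phase or regime in the solvable model, but it does in \eqref{H}.

The closest rigorous results that we know are of two kinds. Without point disorder, \eqref{H} is a
random walk in a static potential, whose transition under a drift is described by Lyapunov norms
\cite{Zer,Flu}. For Brownian motion among Poisson obstacles, Sznitman \cite{Szn} proved that the expected
time to reach a distant point is at most linear in the distance, which is the mechanism behind a jump of the
velocity. See \cite{IV,KM} for the annealed problem. These works use a time homogeneous structure that
point disorder destroys. With point disorder and backward jumps, Bahadoran and Bodineau \cite{BB} and
Sly \cite{Sly} proved that the flux of the site disordered TASEP has a plateau. This says that a
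zero temperature model with $d=1$ and exponential weights has a cusp at zero tilt. A cusp gives a threshold
field, but does not determine the order of the transition. A linear piece appears in \cite{BB} in the limit of
vanishing defect density.

We borrow three ideas. The comparison, scale by scale, between fluctuations and the energy deficit of
regions without deep traps is in the spirit of \cite{BB}. Lattice animal bounds for rare traps are used in
\cite{Szn}. The resampling step at zero temperature goes back to van den Berg and Kesten \cite{vdBK}.

\section{Main results}\label{sec:main}

Fix $d\ge1$ and an inverse temperature $\beta\in(0,\infty]$. The fields $v$ and $\omega$ are independent,
and throughout we assume:
\begin{itemize}
\item[(A)] $\rho$ has bounded support and is not a point mass. If $d=1$, then $\rho(\{v_e\})=0$.
\item[(B)] $\omega$ is centred and $\E e^{\theta|\omega|}<\infty$ for all $\theta$. If $\beta=\infty$, then
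$\omega$ is also unbounded above and satisfies a Poincar\'e inequality
${\rm Var}f(\omega)\le C\,\E f'(\omega)^2$.
\end{itemize}
The symbols $\PP,\E$ refer to the point disorder only, the columns being frozen as in \cite{LD}.
We write $|\cdot|$ for the $\ell^1$ norm. For a finite set $\Gamma$ of paths of equal length, and $s>0$, let
\[
F(\Gamma)=\frac1\beta\log\sum_{\gamma\in\Gamma}e^{\beta H(\gamma)},\qquad
\Phi_s(\Gamma)=\frac1s\log\E e^{sF(\Gamma)},\qquad \Phi_0(\Gamma)=\E F(\Gamma).
\]
For $\beta=\infty$ we set $F(\Gamma)=\max_\Gamma H$, and the Gibbs measure is uniform on the maximizers.
The empty set has $\Phi_s=-\infty$. Let $Q_\Gamma$ be the joint law under which $\omega$ has density
$e^{sF(\Gamma)}/\E e^{sF(\Gamma)}$ and $\gamma$ is then drawn from the Gibbs measure on $\Gamma$.
Thus $s=0$ describes typical point disorder and $s>0$ describes upper large deviations.

Call $(t,x)$ admissible if $t-|x|\in\{0,2,4,\dots\}$. We write $(t;x,y)$ for the set of paths of length
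$t$ from $x$ to $y$. Let $|u|<1$ and let $(L,x_L)$ be admissible with $x_L/L\to u$. For almost every
$v$ the limit
\begin{equation}\label{g}
g_s(u)=\lim_{L\to\infty}\frac1L\Phi_s(L;0,x_L)
\end{equation}
exists, is deterministic and is concave in $u$ (Lemma \ref{lem:limit}). Here $g_0$ is the quenched free
energy and $sg_s$ is the scaled cumulant generating function. Let $p_s$ be the value of $g_s(0)$
when $v\equiv0$, and let $Q_L=Q_{(L;0,x_L)}$.

\subsection{First result: free energy and cumulant generating function}
Near zero tilt, the graph of $g_s$ is a cone.

\begin{theorem}\label{thm:cone}
Assume (A), (B) and fix $s_1>0$. There are constants $0<a_0\le a_1<1$ such that the following holds
for each $s\in[0,s_1]$. There is a norm $\|\cdot\|_s$ on $\R^d$, and for each $|\hat u|=1$ a critical tilt
$a_c=a_c(s,\hat u)\in[a_0,a_1]$, with
\begin{align*}
g_s(a\hat u)&=v_e+p_s-a\|\hat u\|_s\qquad\text{for }0\le a\le a_c,\\
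g_s(a\hat u)&<v_e+p_s-a\|\hat u\|_s\qquad\text{for }a_c<a<1 .
\end{align*}
\end{theorem}

The first line is the counterpart of \eqref{solv}, with $p_s$ in place of $s/2$.
In particular $a\mapsto g_s(a\hat u)$ is not analytic at $a_c$. The columnar disorder may be arbitrarily
weak compared with the point disorder.

\subsection{Second result: occupation lengths}
Let $\ell_x=\#\{1\le t\le L:\gamma_t=x\}$. We measure the pinned fraction of the polymer by
\[
r_m=\frac1L\sum_x\ell_x\one\{\ell_x\ge m\},\qquad
r^*_m=\frac1L\sum_x\ell_x\one\{\ell_x\ge m,\ v(x)\ge v_e-1/m\}\le r_m .
\]
At most $L/m$ columns contribute to these sums.

\begin{theorem}\label{thm:occ}
In the setting of Theorem \ref{thm:cone}, let $u=a\hat u$ with $0\le a<1$, and let $\eps>0$.
For almost every $v$:
\begin{itemize}
\item[(i)] for every $m$, $Q_L(r_m^*\le1-a/a_0-\eps)$ decays exponentially in $L$;
\item[(ii)] for every large enough $m$, $Q_L(r_m\ge(1-a/a_c)_++\eps)$ decays exponentially in $L$;
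\item[(iii)] for every $m$, the limit \eqref{g} is unchanged if only the paths with
$r^*_m\ge(1-a/a_c)_+-\eps$ are kept.
\end{itemize}
\end{theorem}

By (i), for $a<a_0$ every limit point of the mean occupation measure
$Q_L[L^{-1}\sum_x\ell_x\delta_{v(x)}]$ has an atom of mass at least $1-a/a_0$ at $v_e$.
By (ii) there is no condensate for $a\ge a_c$. Part (iii) and the proof of (ii) show that
$(1-a/a_c)_+$ is exactly the largest pinned fraction that can be imposed at no extensive cost.

\medskip\noindent{\bf Remark.} In the solvable model with $s=0$ the typical pinned fraction equals
$(1-a/a_c)_+$. For $a<a_c$ we only prove that it lies between $1-a/a_0$ and $1-a/a_c$. We do not exclude
that part of the linear piece is also realized by unpinned paths.

\subsection{Results in a transverse field}
Let $Q_L^h$ be defined like $Q_L$, but with all paths of length $L$ from $0$ and with the energy
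$H(\gamma)+h\cdot\gamma_L$. Let $\|\cdot\|_s^*$ be the norm dual to $\|\cdot\|_s$.

\begin{corollary}\label{cor:field}
In the setting of Theorem \ref{thm:cone}, for $\eps>0$ and almost every $v$, the probabilities
\[
Q^h_L(|\gamma_L|\ge\eps L)\ \ \text{if }\|h\|^*_s<1,\qquad\qquad
Q^h_L(|\gamma_L|\le(a_0-\eps)L)\ \ \text{if }\|h\|^*_s>1
\]
decay exponentially in $L$.
\end{corollary}

So the critical field is positive in every direction, and the tilt jumps there from $0$ to at least $a_0$.

\subsection{Large deviation rate function}
The condensate also survives conditioning on a large energy. Write $F_L=F(L;0,x_L)$.

\begin{corollary}\label{cor:ld}
Assume (A), (B) and that $\omega$ is unbounded above. For each $\lambda_1\in\R$ there is $s_1>0$ such that
the following holds, with the corresponding $a_0$. If $|u|\le a_0$ and $\lambda\le\lambda_1$, then for almost
every $v$
\[
-\lim_{L\to\infty}\frac1L\log\PP(F_L\ge\lambda L)=\max_{0\le s\le s_1}s\big(\lambda-v_e-p_s+\|u\|_s\big).
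\]
Moreover Theorem \ref{thm:occ}(i) holds when $\omega$ is conditioned on $\{F_L\ge\lambda L\}$ and $\gamma$ is
drawn from the Gibbs measure.
\end{corollary}

\section{Removal and insertion of loops}

\subsection{Main idea of the proof}
The affine piece in Theorem \ref{thm:cone} means that the polymer has an optimal time, proportional to the
distance, for crossing the sample. It spends any extra time in a rare region where $v\approx v_e$. We must
show that the crossing time stays bounded although there are arbitrarily good traps.

We remove all traps of radius larger than $R$. In the resulting potential, waiting has a cost $2\delta_R$
per step, where $\delta_R$ is only exponentially small in $R$. We prove this by inserting loops into the polymer.
We then restore the traps one radius at a time. Since the law of $\omega$ is invariant under time shifts,
the loops made at the restored traps can be cut out, at the price of the entropy of their locations.
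The traps are so rare that this price is at most $\delta_R^2$ per step. By convexity, the crossing time then grows by
a factor at most $1+O(\delta_R)$ at each stage, and the product of these factors converges.

\subsection{Notation and standard facts}
Fix $s\in[0,s_1]$ and drop it from the notation. A potential is a function $w:\Z^d\to[-B,B]$, where
the constant $B\ge1$ is large enough for all the potentials used below. A superscript $w$ means that $w$
replaces $v$ in \eqref{H}. Unless stated otherwise, constants $C,c>0$ depend only on $d,\beta,s_1$
and the two disorder laws.

The quantity $\Phi^w(\Gamma)$ is nondecreasing in $\Gamma$ and in $w$. The time slices $\omega(t,\cdot)$ are
i.i.d., so $\Phi^w$ is invariant under time shifts, and is additive when two sets of paths are
concatenated at a common site. Hence
\begin{equation}\label{super}
\Phi^w(t+t';x,z)\ge\Phi^w(t;x,y)+\Phi^w(t';y,z).
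\end{equation}
A single path of length $t$ has $\Phi^w\ge-Bt$. Therefore
\begin{equation}\label{ext}
\Phi^w(t';0,x')\ge\Phi^w(t;0,x)-B(t'-t)\qquad\text{if $(t'-t,x'-x)$ is admissible.}
\end{equation}
For $1\le j\le L$, the number of sequences $y_0=0,y_1,\dots,y_j$ with $\sum_i|y_i-y_{i-1}|\le L$ is at most
\begin{equation}\label{count}
2^{dj}\binom{L+dj}{dj}\le(CL/j)^{dj}.
\end{equation}
The next three lemmas are of a standard kind and are proved in the appendices.

\begin{lemma}\label{lem:conc}
Let $\Gamma$ be a finite nonempty set of paths of length $t$. The following hold for any potential, and also
when a deterministic function of the path is added to $H$.
\begin{itemize}
\item[(a)] $\log\E e^{\theta(F(\Gamma)-\E F(\Gamma))}\le C\theta^2t$ for $|\theta|\le c$.
\item[(b)] If $\Gamma=\Gamma_1\cup\dots\cup\Gamma_N$, then
$\Phi(\Gamma)\le\max_i\Phi(\Gamma_i)+C(\sqrt{t\log N}+\log N)$.
\item[(c)] If $\Gamma'\subset\Gamma$ and $\Phi(\Gamma')\le\Phi(\Gamma)-\eps t$, then
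$Q_\Gamma(\gamma\in\Gamma')\le3e^{-c't}$, where $c'>0$ also depends on $\eps$ and $s$.
\end{itemize}
\end{lemma}

Splitting into single paths shows that $\Phi^w(\Gamma)\le Ct$ if the paths of $\Gamma$ have a common starting
point. We call a random potential local if $w(x)$ is a fixed function of finitely many of the
variables $v(x+\cdot)$.

\begin{lemma}\label{lem:limit}
For a local potential $w$ there is a deterministic function $G^w$ on the cone $\{(t,x):|x|<t\}$, concave
and homogeneous of degree one, with the following property. For almost every $v$,
$n^{-1}\Phi^w(t_n;0,x_n)\to G^w(t,x)$ along all admissible sequences for which $(t_n,x_n)/n$ tends to a point
$(t,x)$ of the cone.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $D\subset\Z^d$ be a random set. Suppose that each event $\{x\in D\}$ has probability at most $q>0$ and is
determined by $v$ within distance $R\ge1$ of $x$. Then for almost every $v$ and all large $L$, every path of
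length $L$ from $0$ visits at most $CR^dq^{1/d}L$ distinct sites of $D$.
\end{lemma}

Define the loop rate of a potential by
\[
\pi(w)=\sup_{y\in\Z^d}\ \sup_{t=2,4,\dots}\frac1t\Phi^w(t;y,y).
\]
Reversing time gives $\Phi^w(t;x,y)-w(y)=\Phi^w(t;y,x)-w(x)$. With \eqref{super} this yields
\begin{equation}\label{rev}
\Phi^w(t;x,y)\le t\,\pi(w)+B .
\end{equation}
Superadditivity gives $\pi(0)=p_s$, which is bounded uniformly in $s\le s_1$. Until Section \ref{sec:ld}
we subtract $v_e+p_s$ from $v$, and keep the name $v_e$ for the new upper edge. The constant potential
$v_e$ then has $\pi(v_e)=0$. So $\pi(v)\le0$ and $G:=G^v\le0$.

For any even $t$ and $\eps>0$ there is almost surely a site $y$ such that $v\ge v_e-\eps$ within distance $t$
of $y$. Going to $y$, repeating loops of length $t$ and returning shows that
$G(1,0)\ge\Phi^{v_e}(t;0,0)/t-\eps$. Hence, using the superadditivity of $G$,
\begin{equation}\label{mono}
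G(1,0)=0,\qquad\text{and $G(t,x)$ is nondecreasing in $t$.}
\end{equation}

\subsection{Removal of loops}
The following lemma compares two potentials that differ only at a few sites of each path, however long the
path stays at these sites.

\begin{lemma}\label{lem:remove}
Let $w,w'$ be potentials, $\Gamma\subset(L;0,x)$ and $1\le n\le L$. Suppose that each $\gamma\in\Gamma$
comes with a set $D(\gamma)$ of at most $n$ sites. Suppose that at most $t_0$ times $t\in\{1,\dots,L\}$ have
$\gamma_t\notin D(\gamma)$, and that $w(\gamma_t)\le w'(\gamma_t)$ at these times. Then
\[
\Phi^w(\Gamma)\le\max_{t\le\min(L,\,t_0+n)}\big[\Phi^{w'}(t;0,x)+(L-t)\pi(w)\big]+CL(n/L)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $t_0^+=0$ and $y_0=0$. Let $t_i^-$ be the first time after $t_{i-1}^+$ at which $\gamma$ is in
$D(\gamma)$. Let $y_i=\gamma_{t_i^-}$, and let $t_i^+$ be the time of the last visit to $y_i$. The sites
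$y_1,y_2,\dots$ are distinct, so the construction stops after $j\le n$ rounds. Call
$(t_i^-,t_i^+,y_i)_{1\le i\le j}$ the skeleton of $\gamma$. By \eqref{count}, the number $N$ of skeletons
satisfies
\[
\log N\le\log\Big(1+\sum_{j=1}^n\binom Lj^2(CL/j)^{dj}\Big)\le Cn\log(eL/n)\le CL(n/L)^{2/3}.
\]

Fix a skeleton that occurs in $\Gamma$. Its paths consist of $j$ loops and $j+1$ connecting pieces, all with
prescribed lengths and endpoints. The connecting pieces have total length $t=L-\sum_i(t_i^+-t_i^-)$. Among
the times that they contribute, only the $t_i^-$ are spent in $D(\gamma)$, so $t\le t_0+n$. The loops
contribute at most $(L-t)\pi(w)$ to $\Phi^w$. On each connecting piece $H^w\le H^{w'}+2B$. By time shift
invariance and \eqref{super}, these pieces together contribute at most $\Phi^{w'}(t;0,x)+2B(n+1)$.
Lemma \ref{lem:conc}(b) completes the proof.
\end{proof}

We mostly use the limit of this bound. Let $w,w'$ be local with $\pi(w)\le b$, and with $w\le w'$ outside a set
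$D$ as in Lemma \ref{lem:sparse}. Take for $D(\gamma)$ the visited part of $D$, and take $t_0=L$. Then for $|x|<T$
\begin{equation}\label{macro}
G^w(T,x)\le\sup_{|x|<t\le T}\big[G^{w'}(t,x)+b(T-t)\big]+C(R^dq^{1/d})^{1/3}\,T .
\end{equation}
Indeed, we may pass to a subsequence along which the rescaled maximizer converges, and apply Lemma
\ref{lem:limit}. If the limit is $t=|x|$, we first increase $t$ by an arbitrarily small amount using \eqref{ext}.

\subsection{Insertion of loops}
Call $O\subset\Z^d$ $R$-dense if every site is within distance $R$ of $O$. Let $\Gamma_L$ be the set of paths of
length $L$ from a given site, with either a free endpoint or a given endpoint.

\begin{lemma}\label{lem:insert}
Let $w$ be a potential, let $k$ be even, and let $I=\{j+1,\dots,j+k\}\subset\{1,\dots,L\}$. Suppose that
$\Gamma_{L-k}\neq\emptyset$ and
\[
b:=\Phi^w(\Gamma_L)-\Phi^w(\Gamma_{L-k})\le Ak .
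\]
Then the following hold under $Q=Q^w_{\Gamma_L}$, with constants that also depend on $A$.
\begin{itemize}
\item[(a)] If $k=4R$ and $O$ is $R$-dense, then $\gamma$ visits $O$ during $I$ with probability at least $e^{-CR}$.
\item[(b)] If $k=4$, then $\gamma$ visits some site twice during $I$ with probability at least $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma^+\subset\Gamma_L$ be the event in question. For each site $z$ fix a loop $\sigma_z$ of length
$k$ at $z$. In case (a) it walks to a nearest site of $O$, oscillates between that site and a neighbour, and
returns. It is then in $O$ at least $R$ times. In case (b) it oscillates between $z$ and a neighbour.
Inserting $\sigma_{\gamma'_j}$ at time $j$ maps $\gamma'\in\Gamma_{L-k}$ injectively into $\Gamma^+$.

Write $F=F(\Gamma_L)$. Let $F'$ be the free energy of $\Gamma_{L-k}$ in the disorder obtained by deleting the
slices in $I$. Let $Q'$, with expectation $\E'$, be the law under which $\omega$ has density proportional to
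$e^{sF'}$ and $\gamma'$ is drawn from the Gibbs measure of this shortened system. Under $Q'$ the slices in
$I$ have their original law, and are independent of the other slices and of $z=\gamma'_j$. So the energy
$U$ of $\sigma_z$, run during $I$, satisfies $\E'|U|\le Ck$. On the variables $\omega$ we have
\begin{equation}\label{RN}
\frac{dQ}{dQ'}=e^{s(F-F'-b)},\qquad \E'(F-F')\le b .
\end{equation}
The inequality follows from Jensen's inequality if $s>0$, and is an equality if $s=0$.

Suppose that $\beta<\infty$. The injection and Jensen's inequality give $F(\Gamma^+)\ge F'+\E'[U\,|\,\omega]$.
Hence
\[
-Ck\le\E'(F(\Gamma^+)-F')\le\E'(F-F')\le Ak .
\]
Using Jensen's inequality once more,
$Q(\Gamma^+)=\E'e^{s(F-F'-b)+\beta(F(\Gamma^+)-F)}\ge e^{-Ck}$.

Suppose that $\beta=\infty$. Then $X=F-F'-U$ is nonnegative and $\E'X\le Ck$. Let $S$ be the set of space-time
points of the inserted loop that lie in $O$ in case (a), and the set of all four of its points in case (b).
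Let $Y=\sum_S|\omega|$. For some $C_1$, the event $X+Y+|U|\le C_1k$ has $Q'$-probability at least $1/2$.
Choose $K>4C_1+1$ with $\PP(K\le\omega\le K+1)>0$. Now resample $\omega$ on $S$, which preserves $Q'$.
With probability at least $e^{-Ck}$ the above event occurs for the old values, and all the new values lie in
$[K,K+1]$.

When this happens, the path with the inserted loop has new energy at least $F-C_1k+K|S|$, where $F$ is the old
value. In case (a), $|S|\ge k/4$, while paths outside $\Gamma^+$ miss $S$ and have energy at most $F$. In case
(b), $|S|=4$, while paths outside $\Gamma^+$ contain at most two points of $S$ and have new energy at most
$F+4C_1+2(K+1)$. In both cases every new maximizer lies in $\Gamma^+$. Also the new value of $F-F'$ is at
least $U-Y\ge-C_1k$. By \eqref{RN}, $Q(\Gamma^+)\ge e^{-Ck}$.
\end{proof}

\subsection{The cost of waiting away from traps}
We deduce that an $R$-dense set of worse columns lowers the loop rate by a definite amount, whatever the
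strength of the point disorder.

\begin{proposition}\label{prop:gap}
There is $C_0\ge1$ with the following property. If $0<\eta\le1$, $R\ge1$ is an integer, $O$ is $R$-dense and
$w\le v_e-\eta\one_O$, then $\pi(w)\le-\eta e^{-C_0R}$.
\end{proposition}

\begin{proof}
Fix $y$, let $\Gamma_L$ consist of all paths of length $L$ from $y$, and put $k=4R$. For $0\le\xi\le\eta$ let
$f_L(\xi)=\Phi^{v_e-\xi\one_O}(\Gamma_L)$. This function is Lipschitz. For almost every $\xi$, $-f_L'(\xi)$ is
the mean time spent in $O$ under the corresponding law $Q$. This is also true for $\beta=\infty$, since for each
$\omega$ and all but finitely many $\xi$, all maximizers spend the same time in $O$.

Starting the path with a fixed loop shows that $f_L-f_{L-k}\ge-Bk$. Since $f_L\le CL$, there are infinitely
many multiples $L$ of $k$ with $\eta^{-1}\int_0^\eta(f_L-f_{L-k})\,d\xi\le2Ck$. For such $L$, Markov's
inequality gives $f_L-f_{L-k}\le Ak$ on at least half of $[0,\eta]$, where $A=4C+B$. Apply Lemma
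\ref{lem:insert}(a) to $L/k$ disjoint windows and integrate over $\xi$. This gives
\[
f_L(\eta)\le f_L(0)-\frac\eta2\,\frac Lk\,e^{-CR}.
\]
Splitting according to the endpoint and using \eqref{rev}, we get $f_L(0)\le o(L)$. On the other hand,
\eqref{super} gives $\liminf_Lf_L(\eta)/L\ge\Phi^w(t;y,y)/t$ for every even $t$. The claim follows.
\end{proof}

\section{The free energy as a function of the tilt}

\subsection{Truncation of the traps}\label{sec:trunc}
Let $\vartheta=\rho((v_e-\eta,v_e])$. By (A) we can fix $\eta\in(0,1]$ so that $\vartheta<1$, and so that
$\vartheta\le e^{-9C_0}$ if $d=1$. Here it matters that $C_0$ does not depend on $\eta$. Define
\[
O=\{x:v(x)\le v_e-\eta\},\qquad D_R=\{x:{\rm dist}(x,O)>R\},\qquad \delta_R=\tfrac12\eta e^{-C_0R}.
\]
The probability $q_R$ that a given site lies in $D_R$ equals $\vartheta^{2R+1}$ if $d=1$, and is at most
$\vartheta^{R^2}$ if $d\ge2$. In both cases
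\begin{equation}\label{rare}
q_R\le\delta_R^{\,9d^2}\qquad\text{for all large }R.
\end{equation}

Let $v_R$ be the local potential equal to $v_e-\eta$ on $D_R$ and to $v$ elsewhere, and let $G_R=G^{v_R}$.
Then $v_R\le v_{R+1}\le v$, and these three potentials agree outside $D_R$. The set $O\cup D_R$ is
$R$-dense, so Proposition \ref{prop:gap} gives $\pi(v_R)\le-2\delta_R$. By \eqref{rare}, the error term in
\eqref{macro} for $D=D_R$ is at most $CR^{d/3}\delta_R^{3d}T$. Hence there is $R_0$, independent of $s$, such that
for all $R\ge R_0$ we have \eqref{rare}, $\delta_R^2\le\delta_{R+1}$, and
\begin{align}
G_R(T,x)&\le-2\delta_RT,\label{one}\\
G_{R+1}(T,x)&\le\sup_{|x|<t\le T}\big[G_R(t,x)-2\delta_{R+1}(T-t)\big]+\delta_R^2T,\label{two}\\
G(T,x)&\le\sup_{|x|<t\le T}G_R(t,x)+\delta_R^2T.\label{three}
\end{align}

\noindent{\bf Remark.} This is where the two models differ. In the solvable model a single column with
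$v>v_e-\delta$ is a trap with deficit at most $\delta$, so the density of such traps is set by the edge exponent of $\rho$.
Here a deficit smaller than $\delta_R$ requires a whole ball of radius $R$ of good columns.

\subsection{The localized phase}
Fix $|\hat u|=1$. For $R\ge R_0$ and $0\le z\le\delta_R$ set
\[
\Lambda_R(z)=\sup_{t>1}\big[G_R(t,\hat u)+zt\big],\qquad
\tau_R=\frac{\Lambda_R(\delta_R)-\Lambda_R(0)}{\delta_R}.
\]
The number $\tau_R$ plays the role of the crossing time per unit distance. The function $\Lambda_R(z)$ is convex
and nondecreasing in $z$, and nondecreasing in $R$. We have $\Lambda_R(0)\ge G_R(2,\hat u)\ge-2B$, and
\eqref{one} gives $\Lambda_R(\delta_R)\le-\delta_R$.

Let $z_R=\delta_{R+1}+\delta_R^2$, so that $z_R\le2\delta_{R+1}\le\delta_R$. Add $\delta_{R+1}T$ to \eqref{two}
and use $z_RT-2\delta_{R+1}(T-t)\le z_Rt$. This gives
\begin{equation}\label{rec}
\Lambda_{R+1}(\delta_{R+1})\le\Lambda_R(z_R)\le\Lambda_R(\delta_R).
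\end{equation}
By convexity,
\[
\delta_{R+1}\tau_{R+1}\le\Lambda_R(z_R)-\Lambda_R(0)\le z_R\tau_R,
\qquad\text{that is}\qquad \tau_{R+1}\le(1+e^{C_0}\delta_R)\,\tau_R .
\]
Therefore, for all $R\ge R_0$,
\begin{equation}\label{tau}
\tau_R\le\tau_*:=\frac{2B}{\delta_{R_0}}\prod_{R'\ge R_0}(1+e^{C_0}\delta_{R'})<\infty .
\end{equation}
The constant $\tau_*>1$ depends neither on $\hat u$ nor on $s\in[0,s_1]$. We set $a_0=1/\tau_*$.

It follows that $G_R(t,\hat u)\le\Lambda_R(\delta_R)-\delta_Rt\le\Lambda_R(0)-\delta_R(t-\tau_*)$. So for
any $t_1>\tau_*$ the supremum defining $\Lambda_R(0)$ may be restricted to $t\le t_1$. Using $G_R\le G$,
\eqref{mono} and the continuity of $G$, we obtain
\begin{equation}\label{L0}
\Lambda_R(0)\le G(\tau_*,\hat u).
\end{equation}
Also $\Lambda_R(0)\le\Lambda_{R_0}(\delta_{R_0})\le-\delta_{R_0}$ by \eqref{rec}. Insert these two bounds into
\eqref{three} and let $R\to\infty$. Together with \eqref{mono} this shows that
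\[
G(T,\hat u)=G(\tau_*,\hat u)\le-\delta_{R_0}\qquad\text{for all }T\ge\tau_* .
\]

Define $\|x\|=-\lim_{T\to\infty}G(T,x)$. This function is homogeneous and subadditive, since $G$ is homogeneous
and concave. It is even by reflection symmetry, and $\|x\|\ge\delta_{R_0}|x|$. So it is a norm. Let
\[
t_c=\inf\{t>1:G(t,\hat u)=-\|\hat u\|\}\le\tau_*,\qquad a_c=1/t_c\ge a_0 .
\]
Since $g(a\hat u)=aG(1/a,\hat u)$ and $g(0)=0$, Theorem \ref{thm:cone} follows once we bound $a_c$ away from $1$.

\subsection{The delocalized phase}
Let $t>t_c$ and $\eps>0$, and choose $x_n$ with $x_n/n\to\hat u$. The function $G(\cdot,\hat u)$ is constant on
$[t,t+\eps]$. So for large $n$ there is an admissible $L\in[tn,(t+\eps)n]$ with
$\Phi(L;0,x_n)-\Phi(L-4;0,x_n)\le4$. Apply Lemma \ref{lem:insert}(b), with $A=1$, to $\lfloor L/4\rfloor$ disjoint
windows. It shows that some path of $(L;0,x_n)$ has a repeated site in at least $c\lfloor L/4\rfloor$ of them. Each
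such window contains a loop of length at least $2$. Hence $|x_n|\le L-2c\lfloor L/4\rfloor$, and in the limit
$1\le(t+\eps)(1-c/2)$. Thus $a_c\le a_1:=1-c/2$. This completes the proof of Theorem \ref{thm:cone}. \qed

\section{Occupation lengths}

We prove Theorem \ref{thm:occ}. By Lemma \ref{lem:conc}(c), for (i) and (ii) it suffices to show that the set
$\Gamma'$ of paths in question satisfies $\limsup_L\Phi(\Gamma')/L<g(u)$.

\subsection{Proof of (i)}
We may assume $a<a_0$. We give a small reward for each step spent away from the deep traps, and show that it
changes the free energy very little. Take a large $R\geq R_0$, and put $\delta=\delta_R$ and
$M=\lceil\delta^{-4}\rceil$. Let
\[
\mathcal A=\{x:{\rm dist}(x,D_R)\le2M\},\qquad \mathcal U=\{x\in\mathcal A:v(x)>v_e-\delta\},\qquad
w=v+\delta\one_{\mathcal U^c}.
\]
Then $w\le v_e$ on $\mathcal A$, and $w\le v_R+\delta$ outside $D_R$. Both $v_e$ and $v_R+\delta$ have
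nonpositive loop rate. Depending only on its starting point, a path of length $M$ either stays in $\mathcal A$
or avoids $D_R$. So \eqref{rev} gives $\Phi^w(M;y,y')\le B$ for all $y,y'$. For even $t$, split the loops of length
$tM$ according to their positions at the multiples of $M$. There are at most $(2M+1)^{dt}$ classes, so
\[
M\,\Phi^w(t;y,y)\le\Phi^w(tM;y,y)\le tB+Ct\sqrt{M\log M}.
\]
Thus $\pi(w)\le CM^{-1/3}\le C\delta^{4/3}$.

Now apply \eqref{macro} with $w'=v_R+\delta$ and $D=D_R$. Using \eqref{tau} and \eqref{L0},
\begin{equation}\label{reward}
G^w(1,u)\le\sup_{a<t\le1}\big[G_R(t,u)+\delta t\big]+C\delta^{4/3}
\le a\Lambda_R(\delta)+C\delta^{4/3}\le g(u)+\delta\Big(\frac a{a_0}+C\delta^{1/3}\Big).
\end{equation}
For $a=0$ the middle inequality follows from \eqref{one}.

The event $\{x\in\mathcal A\}$ is determined by $v$ within distance $3M$ of $x$, and has probability at most
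$CM^dq_R$. By Lemma \ref{lem:sparse} and \eqref{rare}, a path visits at most
$CM^{d+1}q_R^{1/d}L\le C\delta L$ distinct sites of $\mathcal U$. The time that it spends at those with
$\ell_x<m$ is at most $Cm\delta L$. Choose $R$ so large that $\delta\le1/m$, $Cm\delta\le\eps/2$ and
$C\delta^{1/3}\le\eps/4$. A path with $r_m^*\le1-a/a_0-\eps$ then spends at least $(a/a_0+\eps/2)L$ steps
outside $\mathcal U$. Hence
\[
\Phi(\Gamma')\le\Phi^w(L;0,x_L)-\delta(a/a_0+\eps/2)L ,
\]
and \eqref{reward} gives $\limsup\Phi(\Gamma')/L\le g(u)-\delta\eps/4$. \qed

\subsection{Proof of (ii)}
Let $t_1=\min(1,a/a_c)-\eps/2$ and $m>4/\eps$. Apply Lemma \ref{lem:remove} with $w=w'=v$,
$D(\gamma)=\{x:\ell_x\ge m\}$ and $n=\lfloor L/m\rfloor$. On $\Gamma'$ we can take $t_0+n\le(t_1-\eps/4)L$.
If $t_1\le a$, no path this short reaches $x_L$, so $\Gamma'$ is empty for large $L$. Otherwise $\pi(v)\le0$,
\eqref{ext} and \eqref{mono} give
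\[
\limsup_L\Phi(\Gamma')/L\le G(t_1,u)+Cm^{-1/3}.
\]
The concave function $G(\cdot,u)$ first reaches its maximum at $a/a_c$, so it is strictly increasing on
$(a,a/a_c]$. Thus $G(t_1,u)<G(1,u)=g(u)$, and it remains to take $m$ large. \qed

\subsection{Proof of (iii)}
We may assume $a<a_c$. Let $L_1\le L-|x_L|$ be even with $L_1/L\to1-a/a_c$. By the proof of (i) with $u=0$ and
Lemma \ref{lem:conc}(b), the loops in $(L_1;0,0)$ with $r_m^*>1-\eps$ have $\Phi=o(L)$. Follow such a loop by any
path of $(L-L_1;0,x_L)$. Occupation lengths can only increase, so the resulting paths have
$r^*_m\ge1-a/a_c-\eps$ for large $L$. If $a>0$, their value of $\Phi/L$ tends to $G(a/a_c,u)=g(u)$. If $a=0$, the
second part has length $o(L)$ and the limit is $0=g(0)$. \qed

\section{Transverse field and large deviations}

\subsection{Proof of Corollary \ref{cor:field}}
We have $G(t,x)\le-\|x\|$ on the whole cone. By Lemma \ref{lem:limit} it follows that
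$\Phi(L;0,x)\le-\|x\|+o(L)$ uniformly in $x$. Near the boundary of the cone we first lengthen the paths by a
small fraction, using \eqref{ext}. Let $\kappa=\max_{|\hat u|=1}(h\cdot\hat u-\|\hat u\|)$. In the field $h$, the
paths ending at $x$ then have $\Phi\le\kappa|x|+o(L)$. By Theorem \ref{thm:cone}, the set of all paths has
$\Phi\ge\max(0,a_0\kappa)L-o(L)$. Now $\kappa<0$ if $\|h\|^*<1$, and $\kappa>0$ if $\|h\|^*>1$. There are only
polynomially many endpoints, so both claims follow from Lemma \ref{lem:conc}(b) and (c). \qed

\subsection{Proof of Corollary \ref{cor:ld}}\label{sec:ld}
We return to the original $v$. As shown in Appendix \ref{app:limit}, the limit
$\mathcal L(\lambda)=-\lim L^{-1}\log\PP(F_L\ge\lambda L)$ exists for almost every $v$. It is deterministic,
finite, convex and nondecreasing. By Lemma \ref{lem:conc}(a) it vanishes for $\lambda<g_0(u)$. For $s>0$ apply
Laplace's method to $\E e^{sF_L}=sL\int e^{s\lambda L}\PP(F_L\ge\lambda L)\,d\lambda$, controlling the right
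tail by $\E e^{2sF_L}=e^{O(L)}$. We get
\[
sg_s(u)=\sup_\lambda\,[s\lambda-\mathcal L(\lambda)]\qquad\text{for all }s\ge0 .
\]
Hence $\mathcal L(\lambda)=\max_{s\ge0}s(\lambda-g_s(u))$, the maximum being attained at any subgradient of
$\mathcal L$ at $\lambda$.

A single path gives $g_s(u)\ge\min{\rm supp}\,\rho+s^{-1}\log\E e^{s\omega}$. This increases to infinity with
$s$, since $\omega$ is unbounded above. Choose $s_1$ so that it exceeds $\lambda_1$ at $s=s_1$. For
$\lambda\le\lambda_1$ the maximizer $s$ lies in $[0,s_1]$, and Theorem \ref{thm:cone} gives the stated formula.
For this $s$ and any set $\Gamma'$ of paths, with Gibbs probability $\mu(\Gamma')$,
\[
\E\big[\one\{F_L\ge\lambda L\}\,\mu(\Gamma')\big]\le e^{-s\lambda L}\,\E[e^{sF_L}]\,Q_L(\Gamma')
=e^{o(L)}\,\PP(F_L\ge\lambda L)\,Q_L(\Gamma').
\]
The exponential bound of Theorem \ref{thm:occ}(i) therefore passes to the conditioned law. \qed

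\appendix

\section{Concentration: proof of Lemma \ref{lem:conc}}

(a) We use the martingale over time slices, as in \cite{LW}. Fix all slices except the $j$-th. If $\beta<\infty$,
then $F$ equals a constant plus $Y=\beta^{-1}\log\sum_x\alpha_xe^{\beta\omega(j,x)}$, for some probability
vector $\alpha$. By linearity and Jensen's inequality, $\E e^{\pm\beta Y}\le\E e^{\pm\beta\omega}$.
If $\beta=\infty$, then $F$ has the form $Y=\max_x(b_x+\omega(j,x))$, which is $1$-Lipschitz for the Euclidean
norm. The Poincar\'e inequality tensorizes, and implies $\E e^{c|Y-\E Y|}\le C$ for all such functions,
with constants independent of the dimension \cite{Led}.

In both cases $\E_je^{\theta(F-\E_jF)}\le e^{C\theta^2}$ for $|\theta|\le c$, where $\E_j$ integrates over the
$j$-th slice. The $j$-th martingale difference of $F$ is the conditional expectation of $F-\E_jF$ given the first
$j$ slices. By Jensen's inequality it obeys the same bound conditionally on the past. Multiplying these bounds
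gives (a).

(b) Let $N\ge2$, $\theta=\min(c,\sqrt{\log N/t})$ and $s'=\max(s,\theta)$. Since
$F(\Gamma)\le\max_iF(\Gamma_i)+\beta^{-1}\log N$,
\[
\Phi_s(\Gamma)\le\Phi_{s'}(\Gamma)\le\max_i\Phi_{s'}(\Gamma_i)+(\beta^{-1}+\theta^{-1})\log N .
\]
If $s'\ne s$, then (a) gives $\Phi_{s'}\le\Phi_0+C\theta t\le\Phi_s+C\theta t$. This proves (b), uniformly in $s$.

(c) The event $F(\Gamma')>F(\Gamma)-\eps t/2$ has $Q_\Gamma$-probability at most $2e^{-c't}$. For $s=0$ this follows
from (a). For $s>0$ it follows from Markov's inequality, because $e^{s(F(\Gamma')-F(\Gamma))}$ has
$Q_\Gamma$-mean at most $e^{-s\eps t}$. Outside this event the Gibbs probability of $\Gamma'$ is at most
$e^{-\beta\eps t/2}$. \qed

\section{Existence of the limits: proof of Lemma \ref{lem:limit}}\label{app:limit}

By \eqref{super}, the mean over $v$ of $\Phi^w(t;0,x)$ is superadditive on admissible pairs, and it is $O(t)$.
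Its limits along rays define a homogeneous, superadditive, locally bounded function on the rational points of
the cone. This extends to a concave, and so continuous, function $G^w$. If $x\ne0$, the shift by $x$ is
ergodic. Kingman's theorem \cite{Kin} then gives $n^{-1}\Phi^w(nt;0,nx)\to G^w(t,x)$ almost surely, simultaneously for
all such admissible $(t,x)$ in the cone.

For a general point $(t,x)$ choose nearby rational points $(t^\pm,x^\pm)$ with $x^\pm\neq0$, such that
$(t^+-t,x^+-x)$ and $(t-t^-,x-x^-)$ lie in the open cone. By \eqref{ext}, all limit points of
$n^{-1}\Phi^w(t_n;0,x_n)$ lie between $G^w(t^-,x^-)-B(t-t^-)$ and $G^w(t^+,x^+)+B(t^+-t)$. Continuity of $G^w$
completes the proof. \qed

The same argument gives the function $\mathcal L$ of Section \ref{sec:ld}. The quantity
$\log\PP(F(t;x,y)\ge E)$ is superadditive under concatenation, with the levels $E$ adding, and is
nonincreasing in $E$. For $E/t$ bounded above it lies between $-O(t)$ and $0$, as one sees by making all weights
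large along one path. In place of \eqref{ext} one uses
\[
\PP\big(F(t';0,x')\ge E-B(t'-t)\big)\ge\PP\big(F(t;0,x)\ge E\big)\,\PP(\omega\ge0)^{t'-t}.
\]
The limit is finite and concave in $(t,x,E)$.

\section{Sparse sets: proof of Lemma \ref{lem:sparse}}

This is the usual bound for greedy lattice animals, see e.g.\ \cite{Mar}. Split $\Z^d$ into its $(2R+1)^d$
residue classes modulo $2R+1$. Within a class the events $\{x\in D\}$ are independent. By \eqref{count}, for $n\le L$
the probability that some path of length $L$ from $0$ visits $n$ distinct sites of $D$ in a given class is at
most $(CL/n)^{dn}q^n$. This is at most $2^{-n}$ for $n=\lceil2Cq^{1/d}L\rceil$. If this $n$ exceeds $L$, there is
nothing to prove. The Borel--Cantelli lemma and a sum over the classes give the claim. \qed

\end{document}
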